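# Doubly robust off-policy evaluation with aggregation: the optimal price of model selection under arbitrary overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of tuning a doubly robust off-policy estimator with shrinkage. Split the context–action space into $n$ cells of equal logging probability, ordered by importance weight, and let $p_1\ge\dots\ge p_n$ be their probabilities under the target policy. We give a single-pass estimator that competes with $M$ reward predictors and all ways of shrinking the weights. Its mean squared error exceeds the best sum of squared absolute bias and variance by at most a numerical constant times $p_1^2+\dots+p_{\lceil\log_2M\rceil}^2$. The weights may have infinite variance, and the remainder is optimal for every weight distribution. This improves the oracle inequality of Su, Dimakopoulou, Krishnamurthy and Dudík, which covers unbiased candidates and bounded weights, with remainder $O(n^{-3/2}\log M)$. In that special case our remainder is $O(n^{-2}\log M)$.

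## 1. Introduction

Recommendation, advertising and treatment decisions are often recorded as *contextual bandit* data: a context, the action taken, and the reward of that action alone. *Off-policy evaluation* uses such a log to estimate the value of a policy that was never deployed.

The standard tool is the *doubly robust* (DR) estimator (Robins & Rotnitzky, 1995; Dudík et al., 2011), which corrects a reward predictor by importance-weighted residuals. Large weights make the correction noisy, so they are usually shrunk. The user must then choose both a predictor and a form of shrinkage. Su et al. (2020a) select from a finite set $\Theta$ of such choices, using a bias bound that is assumed to vanish on the set $\Theta_0$ of unbiased candidates. Their main theorem says that, with probability $1-\delta$,

$$
\mathrm{MSE}(\hat\theta)\le\min_{\theta\in\Theta_0}\mathrm{MSE}(\theta)+C\log(|\Theta|/\delta)/n^{3/2}. \tag{1}
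$$

This guarantee has three limitations. It makes no comparison with biased candidates. Its proof absorbs the range of the weights into $C$, so it says least when shrinkage is needed most. Finally, its left side is the error of the chosen configuration on a fresh sample, which can differ from the error of the reported estimate.

We therefore ask: *What is the smallest possible price of model selection, for a given overlap between the two policies?* The answer is the quantity $\Delta_k=p_1^2+\dots+p_k^2$, with $k$ the logarithm of the number of predictors. Our contributions are as follows.

- We construct an estimator that competes, with leading constant one, against every predictor in a finite or infinite list, paired with every shrinkage map. The remainder against the first $2^k$ predictors is $224\Delta_k$, for all $k$ at once. The bound is on the error of the reported estimate and needs no moment condition (Theorem 1).
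- We show that a remainder of order $\Delta_k$ is necessary for every distribution of the weights (Theorem 3).
- Our benchmark charges each candidate its *absolute* bias. If it is charged only its true bias, we show that the optimal remainder rises to order $\Delta_n$, already for two predictors. The same estimator attains this order (Theorem 4).
- Under the hypotheses and error criterion of (1), a mixture of candidates reduces $n^{-3/2}$ to $n^{-2}$, while no selection rule can (Theorem 2 and Proposition 4).

The main upper bound also extends to combinatorial actions.

**Comparison with related work.** The closest oracle inequalities are those of Mou et al. (2022) and Lee & Ma (2024), which bound the error of unshrunk DR with a learned predictor. Lee and Ma reduce the problem to online regression, and we follow this approach. For bounded weights, their reduction and exponential weights already give an $n^{-2}$ remainder over an upper bound on the DR variance. These bounds are infinite when the weighted reward noise has infinite variance, and they do not cover shrunk candidates. Our contribution is to remove both restrictions and to find the optimal remainder for each weight distribution.

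Other work controls the *total* error under poor overlap, up to constant or logarithmic factors (Wang et al., 2017; Ma et al., 2022; Orenstein, 2022; Mou et al., 2023; Mehrabi & Wager, 2024). Such factors can be much more costly than the additive term studied here.

SLOPE (Su et al., 2020b) competes with biased estimators that are ordered by bias and confidence width, at the cost of a constant factor and a logarithm. It can benefit from cancellation in the bias, so neither its guarantee nor ours implies the other. OPERA (Nie et al., 2024) mixes estimators, but its finite-sample bound assumes a convergence rate for the mixing weights.

Our tools come from online learning. Clipping at the running maximum is due to Cutkosky (2019). Ignoring large rounds appears in Orseau & Hutter (2021) and, with a filter based on the largest past values, in van Erven et al. (2021). Moulin et al. (2025) combine clipping and ignored rounds for heavy-tailed losses.

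## 2. Setup

We observe $n\ge2$ independent triples $\xi_t=(x_t,a_t,r_t)$. The context has distribution $D$, the action is drawn from a finite set by the *logging policy* $\mu(\cdot\mid x)$, and the reward lies in $[0,1]$. We want the value $V$ of a *target policy* $\pi$, which is absolutely continuous with respect to $\mu$. Both policies are known. With $w(x,a)=\pi(a\mid x)/\mu(a\mid x)$, we have $V=\mathbb E[wr]$ and $\mathbb E[w]=1$. Expectations are under the logging distribution unless marked otherwise.

A *candidate* is a pair $\theta=(\hat\eta,\hat w)$. The reward predictor $\hat\eta(x,a)\in[0,1]$ is fixed or trained on separate data, and the shrinkage map satisfies $0\le\hat w\le w$. The estimator $\hat V_\theta$ of Su et al. (2020a) is the sample mean of the score

$$
Y_\theta=\sum_{a'}\pi(a'\mid x)\hat\eta(x,a')+\hat w(x,a)\bigl(r-\hat\eta(x,a)\bigr).
$$

Its mean squared error is $\mathrm{MSE}(\theta)=\mathrm{Bias}(\theta)^2+\mathrm{Var}(\theta)$, where $\mathrm{Var}(\theta)=\mathrm{Var}[Y_\theta]/n$ and $\mathrm{Bias}(\theta)=|\mathbb E[(w-\hat w)(r-\hat\eta)]|$. Our benchmark is $B(\theta)^2+\mathrm{Var}(\theta)$, with the *absolute bias*

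$$
B(\theta)=\mathbb E\bigl[|w-\hat w|\,|r-\hat\eta|\bigr].
$$

For unshrunk DR, the benchmark equals the MSE. In general, $B$ is at most the pessimistic bias bound $\mathbb E|w-\hat w|$ of Su et al. By Cauchy–Schwarz, it is also at most their optimistic bound $(\mathbb E[(w-\hat w)^2/z]\,\mathbb E[z(r-\hat\eta)^2])^{1/2}$, for every weighting $z(x,a)>0$. Their third, direct bound includes a confidence width whose square is at least $2\log(2/\delta)\mathbb E[w^2]/n$. This already exceeds the MSE of unshrunk DR, which is at most $(\mathbb E[w^2]+\frac14)/n$. So none of the three bounds gives a smaller optimized benchmark than ours.

To measure overlap, let $w^*$ be a nonincreasing function on $(0,1)$ such that $w^*(U)$ is distributed as $w$ when $U$ is uniform. Define the *overlap profile* and its partial sums of squares by

$$
p_i=\int_{(i-1)/n}^{i/n}w^*(s)\,ds,\qquad \Delta_k=\sum_{i=1}^{\min\{k,n\}}p_i^2 .
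$$

The $p_i$ are nonincreasing and sum to one. Hence, for $k\le n$,

$$
\Delta_k\ \ge\ \frac1k\Bigl(\sum_{i\le k}p_i\Bigr)^2\ \ge\ \frac1n\sum_{i\le k}p_i\ \ge\ \frac{k}{n^2}. \tag{2}
$$

Our estimator does not need to know the profile.

## 3. Our Approach: DR with Aggregation

Let $\hat\eta_1,\dots,\hat\eta_M$ be the predictors. If the list is infinite, the estimator uses its first $M=2^n$ entries. It reads the data once, clips each weight, and mixes the predictors according to their past scores.

### 3.1. Clipping at the Running Maximum

Write $w^\lambda=\min\{w,\lambda\}$ and define

$$
Z_j^\lambda(\xi)=\sum_{a'}\mu(a'\mid x)\,w^\lambda(x,a')\,\hat\eta_j(x,a')+w^\lambda(x,a)\bigl(r-\hat\eta_j(x,a)\bigr).
$$

At $\lambda=\infty$ this is the DR score. For finite $\lambda$, we clip the weight in the first term as well as the second. As a result, $\mathbb E[Z_j^\lambda]=\mathbb E[w^\lambda r]$ is the same for all $j$, and the choice of predictor cannot affect the bias.

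Let $w_t=w(x_t,a_t)$ and $\lambda_t=\max_{s<t}w_s$, with $\lambda_1=0$. Given probability vectors $\rho_t$ that depend only on $\xi_1,\dots,\xi_{t-1}$, set

$$
z_{t,j}=Z_j^{\lambda_t}(\xi_t),\qquad Z_t=\sum_{j\le M}\rho_{t,j}z_{t,j},\qquad \hat V=\frac1n\sum_{t=1}^nZ_t. \tag{3}
$$

Among scores with a common mean, the smallest second moment gives the smallest variance, as used by Rubin & van der Laan (2008). We therefore judge the mixing rule by its regret $\mathrm{Reg}_j=\sum_t(Z_t^2-z_{t,j}^2)$.

**Proposition 1.** *For every such rule, every $j$, and every score $Y(\xi)$ of finite variance,*

$$
\mathrm{MSE}(\hat V)\le\frac{\mathrm{Var}[Y]}n+12\,p_1\,\mathbb E|Y-Z_j^\infty|+41\,p_1^2+\frac{\mathbb E[\mathrm{Reg}_j]}{n^2}.
$$

The difficulty is the leading constant. The clipping bias is random and correlated with the sampling noise. Separating the two by Cauchy–Schwarz would cost about $p_1\sqrt{\mathrm{Var}[Y]/n}$, which is again $n^{-3/2}$ for bounded weights. Our proof instead charges each observation for its effect on all future bias, and shows that this effect is small. All proofs are in the appendix.

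### 3.2. Mixing the Predictors

Exponential weights tuned to the largest loss pays $\log M$ times that loss. We need to pay only the sum of about $\log j$ of the largest losses against predictor $j$. To do so, we chain several learners that work at different scales.

Let $c_t=(\min\{w_t,\lambda_t\}+1)^2$, so that $z_{t,j}^2\le c_t$ for all $j$. Let $S_K(t)$ be the sum of the $K$ largest entries of $(c_1,\dots,c_t,1,1,\dots)$. For $l\ge0$, put

$$
K_l=2^l,\qquad I_l=\bigl\{1,\dots,\min\{M,2^{K_l}\}\bigr\},\qquad T_{l,t}=4S_{K_l}(t-1)/K_l .
$$

Let $L$ be the first $l$ with $|I_l|=M$. Level $L+1$ always uses predictor 1. Each level $l=L,\dots,0$ is defined as follows.

1. Its experts are level $l+1$, with prior weight $\frac12$, and the predictors in $I_l$, with prior weight $1/(2|I_l|)$ each.
2. In round $t$, it averages the experts' scores with weights proportional to $\text{prior}\times\exp(-\text{total past loss}/T_{l,t})$.
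3. If $2c_t\le T_{l,t}$, each expert's loss in round $t$ is its squared score. Otherwise the level *skips* the round and records zero losses.

Level 0 determines $\rho_t$. We call the resulting estimator (3) *DR with aggregation* and write it as $\hat V_{\mathrm{DRa}}$. Skipped rounds still enter the average in (3). The estimator has no tuning parameters and takes $O(M)$ operations per action and observation.

**Proposition 2.** *For this rule, $\mathbb E[\mathrm{Reg}_j]\le147\,n^2\Delta_k$ for all integers $k\ge1$ and $j\le2^k$.*

## 4. Aggregation for Combinatorial Actions

Su et al. (2020a) also treat actions $\mathbf a\in\mathbb R^d$. In their model, the mean reward and the predictors are linear in $\mathbf a$ and lie in $[0,1]$. The vector $\mathbf q_x=\mathbb E_\pi[\mathbf a\mid x]$ lies in the range of $\Gamma_x=\mathbb E_\mu[\mathbf a\mathbf a^\top\mid x]$. The weight is $w(x,\mathbf a)=\mathbf a^\top\Gamma_x^\dagger\mathbf q_x$, which can be negative.

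Let $\kappa>0$ be a known bound on $\mathbb E[\,|w|\mid x]$. We make three changes:

- define $\lambda_t$ and the overlap profile from $|w|$;
- set $w^\lambda=\operatorname{sign}(w)\min\{|w|,\lambda\}$;
- set $c_t=(\min\{|w_t|,\lambda_t\}+\kappa)^2$, and pad the sequence in $S_K$ with $\kappa^2$ instead of 1.

**Proposition 3.** *In this setting, Proposition 1 holds unchanged, and $\mathbb E[\mathrm{Reg}_j]\le105\,n^2\Delta_k+42\kappa^2\min\{k,n\}$ for all $k\ge1$ and $j\le2^k$.*

If the logged actions are linearly independent, the numbers $\mu(\mathbf a\mid x)w(x,\mathbf a)$ are the coordinates of $\mathbf q_x$ in that basis. For a barycentric spanner, we can therefore take $\kappa=d$.

## 5. Model Selection

Propositions 1 and 2 give our main result.

**Theorem 1.** *Let $k\ge1$ be an integer, and let $\theta=(\hat\eta_j,\hat w)$ with $j\le2^k$ and any shrinkage map $\hat w$. For all context and reward distributions,*

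$$
\mathbb E\bigl[(\hat V_{\mathrm{DRa}}-V)^2\bigr]\ \le\ B(\theta)^2+\mathrm{Var}(\theta)+224\,\Delta_k .
$$

*For combinatorial actions, the same holds with remainder $182\Delta_k+42\kappa^2k/n^2$.*

The bound covers every clipping threshold, every optimistic shrinkage coefficient, and even maps $\hat w$ designed with knowledge of the reward distribution. There is no charge for the number of maps. Appending predictors to the list also leaves the guarantee against earlier ones unchanged.

**Corollary 1.** *For non-combinatorial actions, the following hold.*

1. *If $w\le W$, then $\Delta_k\le W^2k/n^2$.*
2. *For every $\alpha\ge1$, $\Delta_k\le\mathbb E[w^\alpha]^{2/\alpha}\,k^{(1-2/\alpha)_+}\,n^{-2+2/\alpha}$.*
3. *For a fixed weight distribution with $\mathbb E[w^2]<\infty$, $\Delta_k=o(1/n)$ whenever $k=o(n)$.*
4. *With 248 in place of 224, Theorem 1 holds for every $\theta=(\hat\eta,\hat w)$ such that $\mathbb E_\pi|\hat\eta-\hat\eta_j|\le1/n$ for some $j\le2^k$.*

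Thus a fourth moment suffices for the rate $n^{-3/2}$, with $\sqrt{\log M}$ in place of $\log M$. A second moment suffices to match the best of $e^{o(n)}$ predictors to first order. Part 4 extends the theorem to any predictor class with a finite cover.

The dependence on $M$ changes with the tail of the weights. If $w^*(s)\propto s^{-1/\alpha}$ with $\alpha>1$, and $k\le n$, then $\Delta_k$ has order $n^{-2+2/\alpha}\sum_{i\le k}i^{-2/\alpha}$. The price of $M$ predictors grows as $(\log M)^{1-2/\alpha}$ for $\alpha>2$, grows as $\log\log M$ for $\alpha=2$, and stays bounded in $M$ for $\alpha<2$.

Inequality (1) uses a different error criterion, and it allows bias bounds that come from outside knowledge. For a direct comparison, we also give a result in that form. For a probability vector $\rho$ on $\Theta$, let $\mathrm{MSE}(\rho)$ be the error of $\sum_\theta\rho_\theta\hat V_\theta$ on a fresh sample of size $n$. Define

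$$
\bar\Delta_k=\frac1n\int_0^{\min\{k/n,1\}}w^*(s)^2\,ds\ \ge\ \Delta_k .
$$

**Theorem 2.** *Let $\Theta$ be finite, $\delta\in(0,1)$ and $k=\lceil\log(8|\Theta|/\delta)\rceil$. Suppose we are given numbers $\gamma_\theta\in[\mathrm{Bias}(\theta),\infty]$, at least one of them zero. There is a data-dependent $\hat\rho$ such that, with probability at least $1-\delta/2$,*

$$
\mathrm{MSE}(\hat\rho)\le\min_{\theta\in\Theta}\bigl\{\gamma_\theta^2+\mathrm{Var}(\theta)\bigr\}+C\bar\Delta_k ,
$$

*where $C$ is a numerical constant.*

Under the hypotheses of (1), set $\gamma_\theta=0$ where the bias bound vanishes and $\gamma_\theta=\infty$ elsewhere. With probability at least $1-\delta/2$ the bias bounds are valid, and then $\gamma$ equals the nonrandom vector that vanishes exactly on $\Theta_0$. So (1) holds for $\hat\rho$ with remainder $C\bar\Delta_k$, which is at most $CW^2k/n^2$ when $w\le W$.

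## 6. Lower Bounds

The remainder in Theorem 1 is necessary even against unshrunk candidates, and even for estimators that know $D$. Like Wang et al. (2017), we use a rich context space to hide information about the rewards.

**Theorem 3.** *Let $1\le k\le n$.*

*(a) For all $\mu$, $\pi$ and atomless $D$, there are $2^k$ predictors such that every estimator $\tilde V$ satisfies, for some reward distribution,*

$$
\mathrm{MSE}(\tilde V)-\min_{j\le2^k}\mathrm{MSE}(\hat\eta_j,w)\ \ge\ \frac{\Delta_k}{32}-\frac{k}{2n^2}.
$$

*(b) For every triple $(D,\mu,\pi)$, there is a triple with the same distribution of $w$ for which (a) holds with right side $\Delta_k/32$.*

Hence, for every weight distribution and every $n$ and $k\le n$, the minimax remainder lies between $\Delta_k/32$ and $224\Delta_k$. Some correction term is needed in (a), because with a single action every unshrunk DR estimator is the sample mean.

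Su et al. (2020a) leave open how closely model selection can approach oracle tuning. The next theorem gives the worst-case answer when the oracle minimizes the true MSE.

**Theorem 4.** *For all $\mu$, $\pi$ and atomless $D$, there are two predictors such that every estimator $\tilde V$ satisfies, for some reward distribution,*

$$
\mathrm{MSE}(\tilde V)-\min_{j\le2,\ \hat w}\mathrm{MSE}(\hat\eta_j,\hat w)\ \ge\ \Delta_n/256 .
$$

*Conversely, $\mathrm{MSE}(\hat V_{\mathrm{DRa}})\le231\Delta_n$ for every list of predictors and every reward distribution.*

Since $\Delta_n\ge1/n$, the absolute bias in Theorem 1 cannot be replaced by the true bias. Finally, mixing is essential in Theorem 2, as it is in regression (Juditsky et al., 2008).

**Proposition 4.** *There are policies with $w\le2$ and two unshrunk candidates such that, for every selection rule $\hat\theta$, some reward distribution gives $\mathrm{MSE}(\hat\theta)\ge\min_\theta\mathrm{MSE}(\theta)+\frac14n^{-3/2}$ with probability at least $\frac14$.*

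## 7. Conclusion

The price of choosing among $M$ reward predictors and all shrinkage maps is determined by the $\log M$ cells with the worst overlap. One estimator attains this price in a single pass, without knowing the weight distribution. Our results are theoretical: we have not optimized the constants or run experiments. The optimal remainder for a fixed discrete context distribution, and for an estimated logging policy, is left open.

## References

Cutkosky, A. Artificial constraints and hints for unbounded online learning. *COLT*, 2019.

de Rooij, S., van Erven, T., Grünwald, P., and Koolen, W. Follow the leader if you can, hedge if you must. *JMLR*, 2014.

Dudík, M., Langford, J., and Li, L. Doubly robust policy evaluation and learning. *ICML*, 2011.

Juditsky, A., Rigollet, P., and Tsybakov, A. Learning by mirror averaging. *Annals of Statistics*, 2008.

Kivinen, J. and Warmuth, M. Averaging expert predictions. *EuroCOLT*, 1999.

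Lecué, G. and Rigollet, P. Optimal learning with Q-aggregation. *Annals of Statistics*, 42(1):211–224, 2014.

Lee, J. and Ma, C. Off-policy estimation with adaptively collected data: the power of online learning. arXiv:2411.12786, 2024.

Ma, C., Zhu, B., Jiao, J., and Wainwright, M. Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory*, 2022.

Mehrabi, M. and Wager, S. Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201, 2024.

Mou, W., Wainwright, M., and Bartlett, P. Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075, 2022.

Mou, W., Ding, P., Wainwright, M., and Bartlett, P. Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240, 2023.

Moulin, A., Esposito, E., and van der Hoeven, D. When lower-order terms dominate: adaptive expert algorithms for heavy-tailed losses. *NeurIPS*, 2025.

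Nie, A., Chandak, Y., Yuan, C., Badrinath, A., Flet-Berliac, Y., and Brunskill, E. OPERA: automatic offline policy evaluation with re-weighted aggregates of multiple estimators. *NeurIPS*, 2024.

Orenstein, P. Robust importance sampling with adaptive winsorization. *Bernoulli*, 2022.

Orseau, L. and Hutter, M. Isotuning with applications to scale-free online learning. arXiv preprint, 2021.

Robins, J. and Rotnitzky, A. Semiparametric efficiency in multivariate regression models with missing data. *JASA*, 1995.

Rubin, D. and van der Laan, M. Empirical efficiency maximization: improved locally efficient covariate adjustment in randomized experiments and survival analysis. *International Journal of Biostatistics*, 2008.

Su, Y., Dimakopoulou, M., Krishnamurthy, A., and Dudík, M. Doubly robust off-policy evaluation with shrinkage. *ICML*, 2020a.

Su, Y., Srinath, P., and Krishnamurthy, A. Adaptive estimator selection for off-policy evaluation. *ICML*, 2020b.

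van Erven, T., Sachs, S., Koolen, W., and Kotłowski, W. Robust online convex optimization in the presence of outliers. *COLT*, 2021.

Wang, Y.-X., Agarwal, A., and Dudík, M. Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*, 2017.

## A. Properties of the Running Maximum

We treat both action models together. In the combinatorial model, $\sum_{\mathbf a}\mu(\mathbf a\mid x)w(x,\mathbf a)\mathbf a=\Gamma_x\Gamma_x^\dagger\mathbf q_x=\mathbf q_x$. So in both models $V=\mathbb E[wr]$, the score $Z_j^\infty$ is the DR score, and

$$
|Z_j^\lambda|\le\min\{|w|,\lambda\}+\kappa,\qquad |Z_j^\lambda|\le2\lambda,\qquad |Z_i^\lambda-Z_j^\lambda|\le2\lambda, \tag{4}
$$

where $\kappa=1$ for non-combinatorial actions. Write $u=|w|$, $u_t=|w_t|$, and

$$
\bar u_t=\min\{u_t,\lambda_t\},\qquad \Lambda=\mathbb E\max_{t\le n}u_t,\qquad \beta(\lambda)=\mathbb E(u-\lambda)_+,\qquad q_i=np_i .
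$$

Since $q_i$ is the average of $w^*$ over $((i-1)/n,i/n)$, we have $w^*(s)\le q_i$ for $s\ge i/n$.

**Lemma 1.**

*(a) $\Lambda\le np_1$.*

*(b) $\sum_t\mathbb E\beta(\lambda_t)=\Lambda$ and $\sum_t\mathbb E[\lambda_t\beta(\lambda_t)]\le\Lambda^2$.*

*(c) For $k\le n$, the sum of the $k$ largest of $\bar u_1^2,\dots,\bar u_n^2$ has expectation at most $\frac52n^2\Delta_k$.*

*Proof.* (a) With $v=w^*(1/n)$, we have $\max_tu_t\le v+\sum_t(u_t-v)_+$. The right side has expectation $v+n\int_0^{1/n}(w^*-v)=np_1$.

(b) The increments $\lambda_{t+1}-\lambda_t=(u_t-\lambda_t)_+$ have conditional means $\beta(\lambda_t)$ and sum to $\max_tu_t$. This gives the equality. Since $\beta$ is nonincreasing, Chebyshev's association inequality gives $\mathbb E[\lambda_t\beta(\lambda_t)]\le\mathbb E[\lambda_t]\,\mathbb E\beta(\lambda_t)\le\Lambda\,\mathbb E\beta(\lambda_t)$. Now sum over $t$.

(c) The pairs $\{\bar u_t,\lambda_{t+1}\}$ and $\{u_t,\lambda_t\}$ are equal as multisets. By induction, $\bar u_1,\dots,\bar u_n$ is a rearrangement of $u_1,\dots,u_n$ with one maximal entry replaced by zero. Represent $u_t=w^*(U_t)$ with independent uniform $U_t$, and remove the index $t^*$ with the smallest $U_t$. The other indices fall into three groups.

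- If $U_t\le1/n$, then $U_{t^*}\le1/n$ and $u_t^2\le u_tu_{t^*}$. This group contributes at most $\sum_{s<t}u_su_t\mathbf 1\{U_s,U_t\le1/n\}$, whose expectation is $\binom n2p_1^2\le q_1^2/2$.
- If $U_t\in((i-1)/n,i/n]$ with $2\le i\le k$, then $u_t\le q_{i-1}$. Each interval contains one point on average, so the expected contribution is at most $\sum_{i<k}q_i^2$.
- If $U_t>k/n$, then $u_t\le q_k$. At most $k$ such terms are counted, and they contribute at most $kq_k^2\le\sum_{i\le k}q_i^2$.

Adding the three bounds proves the claim. ∎

## B. Proofs

### B.1. Proof of Proposition 1

Write $\mathbb E_t$, $\mathrm{Var}_t$ and $\mathrm{Cov}_t$ for moments given $\xi_1,\dots,\xi_{t-1}$. Let $h=\mathbb E|Y-Z_j^\infty|$. By (4) and Lemma 1(c), all $Z_t$ and $z_{t,j}$ are square integrable.

**Bias.** Let $b(\lambda)=\mathbb E[(w-w^\lambda)r]$. Then $\mathbb E_tZ_t=\mathbb E_tz_{t,j}=V-b(\lambda_t)$. Moreover,

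$$
|b(\lambda)|\le\beta(\lambda),\qquad |b(\lambda)-b(\lambda')|\le\beta(\lambda)-\beta(\lambda')\quad\text{for }\lambda\le\lambda'. \tag{5}
$$

By Lemma 1(b), $|\mathbb E\sum_tZ_t-nV|\le\Lambda$.

**Effect of one observation on future bias.** Let $G_0=0$ and

$$
G_m(\lambda)=\sum_{i=1}^m\mathbb E\,b\bigl(\max\{\lambda,u_1,\dots,u_{i-1}\}\bigr),
$$

so that $G_m(\lambda)=b(\lambda)+\mathbb E\,G_{m-1}(\max\{\lambda,u\})$. Define $H_m$ in the same way with $\beta$ in place of $b$. The telescoping argument of Lemma 1(b) gives $H_m(\lambda)=\mathbb E(\max_{i\le m}u_i-\lambda)_+$ for $m\ge1$. By (5), for $\lambda\le\lambda'$ and $m\le n$,

$$
|G_m(\lambda)-G_m(\lambda')|\le H_m(\lambda)-H_m(\lambda')\le\min\{\lambda'-\lambda,\Lambda\}.
$$

Hence $g_t=G_{n-t}(\lambda_t)-G_{n-t}(\lambda_{t+1})$ satisfies

$$
|g_t|\le\Lambda,\qquad \mathbb E_t|g_t|\le\beta(\lambda_t). \tag{6}
$$

By the recursion for $G_m$, the process

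$$
N_t=\sum_{s\le t}Z_s+(n-t)V-G_{n-t}(\lambda_{t+1})
$$

is a martingale. Its initial value is nonrandom and $N_n=\sum_tZ_t$. The increment $N_t-N_{t-1}$ differs from $Z_t+g_t$ by a function of the past. Therefore

$$
\mathrm{Var}\Bigl[\sum_tZ_t\Bigr]=\sum_t\mathbb E\,\mathrm{Var}_t[Z_t+g_t]. \tag{7}
$$

**Comparison with predictor $j$.** Let $X_t=z_{t,j}+g_t$, which has the same conditional mean as $Z_t+g_t$. By (4) and (6),

$$
\begin{aligned}
\mathrm{Var}_t[Z_t+g_t]-\mathrm{Var}_t[X_t]&=\mathbb E_t\bigl[Z_t^2-z_{t,j}^2+2g_t(Z_t-z_{t,j})\bigr]\\
&\le\mathbb E_t[Z_t^2-z_{t,j}^2]+4\lambda_t\beta(\lambda_t).
\end{aligned} \tag{8}
$$

**Comparison with $Y$.** Let $Y_t=Y(\xi_t)$. Expanding the variance of $Y_t=X_t-(X_t-Y_t)$ gives

$$
\mathrm{Var}_t[X_t]\le\mathrm{Var}[Y]+2\,\mathrm{Cov}_t(X_t,X_t-Y_t).
$$

By (4) and (6), $|X_t-\mathbb E_tX_t|\le2(2\lambda_t+\Lambda)$. Also $\mathbb E|Z_j^\lambda-Z_j^\infty|\le2\beta(\lambda)$, so $\mathbb E_t|X_t-Y_t|\le3\beta(\lambda_t)+h$. Thus

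$$
\mathrm{Var}_t[X_t]\le\mathrm{Var}[Y]+4(2\lambda_t+\Lambda)\bigl(3\beta(\lambda_t)+h\bigr). \tag{9}
$$

Insert (8) and (9) into (7). Lemma 1(b) and $\mathbb E\lambda_t\le\Lambda$ give

$$
\mathrm{Var}\Bigl[\sum_tZ_t\Bigr]\le n\mathrm{Var}[Y]+\mathbb E[\mathrm{Reg}_j]+40\Lambda^2+12n\Lambda h .
$$

Add the squared bias, which is at most $\Lambda^2$. Then divide by $n^2$ and apply Lemma 1(a). ∎

### B.2. Proof of Propositions 2 and 3

Section B.1 covers both action models, so only the regret bounds remain. We first recall the standard analysis of exponential weights (Kivinen & Warmuth, 1999; de Rooij et al., 2014).

**Lemma 2.** *Let $A_{l,t}$ be the score of level $l$, and let $F_l$ be the set of rounds that it skips. If one of its experts has prior weight $\nu$ and scores $y_t$, then*

$$
\sum_{t\notin F_l}(A_{l,t}^2-y_t^2)\le T_{l,n}\log(1/\nu).
$$

*Proof.* Drop the index $l$. Let expert $i$ have prior weight $\nu_i$ and total loss $\mathcal L_{t,i}$ after round $t$. Put $\Phi_t(T)=-T\log\sum_i\nu_ie^{-\mathcal L_{t,i}/T}$.

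The function $y\mapsto e^{-y^2/T}$ is concave where $2y^2\le T$. In a round that is not skipped, Jensen's inequality therefore gives $A_t^2\le\Phi_t(T_t)-\Phi_{t-1}(T_t)$. In a skipped round, this difference is zero.

The temperatures $T_t$ are nondecreasing in $t$, and $\Phi_t$ is nondecreasing in $T$ by the power mean inequality. Since $\Phi_0=0$, summing gives

$$
\sum_{t\notin F}A_t^2\le\Phi_n(T_n)\le\sum_{t\notin F}y_t^2+T_n\log(1/\nu).\qquad∎
$$

We now show that

$$
\mathrm{Reg}_j\le21\,S_{\min\{k,n\}}(n)\qquad\text{for }j\le2^k. \tag{10}
$$

For $k\ge n$, this follows from $\mathrm{Reg}_j\le\sum_tc_t$. That bound also covers predictors dropped from an infinite list.

For $k<n$, let $l$ be the first level with $j\in I_l$, and let $K=K_l$. Then $K\le2k$. The average of the $K$ largest entries of a sequence is nonincreasing in $K$. Hence $F_0\subseteq F_1\subseteq\cdots$ and $S_K(n)\le2S_k(n)$.

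If $t\in F_l$, then $c_t>2S_K(t-1)/K$. So $c_t$ is more than twice the entry that it displaces from the top $K$, and $S_K(t)-S_K(t-1)\ge c_t/2$. It follows that $\sum_{t\in F_l}c_t\le2S_K(n)$.

For $t\notin F_l$, telescope $A_{0,t}^2-z_{t,j}^2$ through levels $0,\dots,l$. For $t\in F_l$, stop at the first level $i$ that skips $t$, and use $A_{i,t}^2-z_{t,j}^2\le c_t$. Because the sets $F_i$ are nested, this gives

$$
\mathrm{Reg}_j\le\sum_{i<l}\sum_{t\notin F_i}(A_{i,t}^2-A_{i+1,t}^2)+\sum_{t\notin F_l}(A_{l,t}^2-z_{t,j}^2)+\sum_{t\in F_l}c_t .
$$

Apply Lemma 2, using $|I_l|\le2^K$ and $T_{i,n}\le4\cdot2^{-i}S_K(n)$ for $i\le l$:

$$
\mathrm{Reg}_j\le\Bigl(\sum_{i\le l}T_{i,n}+KT_{l,n}\Bigr)\log2+2S_K(n)\le(12\log2+2)S_K(n)\le21S_k(n).
$$

This proves (10). Finally, $\kappa^2\le c_t\le2\bar u_t^2+2\kappa^2$, so Lemma 1(c) gives $\mathbb E S_k(n)\le5n^2\Delta_k+2\kappa^2k$ for $k\le n$. Proposition 3 follows. Proposition 2 follows by taking $\kappa=1$ and using (2). ∎

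### B.3. Proof of Theorem 1 and Corollary 1

We may assume $\mathrm{Var}(\theta)<\infty$. Apply Proposition 1 with $Y=Y_\theta$, for which $\mathbb E|Y-Z_j^\infty|=B(\theta)$. Since $12p_1B\le B^2+36p_1^2$ and $p_1^2\le\Delta_k$,

$$
\mathrm{MSE}(\hat V_{\mathrm{DRa}})\le B(\theta)^2+\mathrm{Var}(\theta)+77\Delta_k+\mathbb E[\mathrm{Reg}_j]/n^2 .
$$

Propositions 2 and 3 give the two claims of the theorem.

Part 1 of the corollary follows from $p_i\le W/n$. For part 2, Jensen's inequality gives $\sum_iq_i^\alpha\le n\mathbb E[w^\alpha]$, and we then compare the $\ell_2$ and $\ell_\alpha$ norms on $\mathbb R^k$. Part 3 follows from $n\Delta_k\le\int_0^{k/n}(w^*)^2$. In part 4, $\mathbb E|Y_\theta-Z_j^\infty|\le B(\theta)+2/n\le B(\theta)+2p_1$, which adds $24p_1^2$ to the bound. ∎

### B.4. Proof of Theorem 2

We use the following case of Theorem A of Lecué & Rigollet (2014), with square loss, zero response and uniform prior.

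**Fact 1.** *Let $f_1,\dots,f_N$ be functions bounded in absolute value by $b$, and put $R(\rho)=\mathbb E(\sum_i\rho_if_i)^2$. From $m$ independent observations, Q-aggregation returns a probability vector $\hat\rho$ such that, for each $y>0$, with probability at least $1-e^{-y}$,*

$$
R(\hat\rho)\le\min_i\mathbb E f_i^2+C_0b^2(\log N+y)/m ,
$$

*where $C_0$ is a numerical constant.*

Assume $\mathbb E[w^2]<\infty$, since otherwise $\bar\Delta_k=\infty$. Every mixture $Y_\rho=\sum_\theta\rho_\theta Y_\theta$ satisfies $|Y_\rho|\le w+1$. If $n<24k$, return a candidate with $\gamma_\theta=0$. Its MSE is at most $4\mathbb E[w^2]/n\le96\bar\Delta_k$.

Otherwise let $m=\lfloor n/3\rfloor\ge\max\{8k,n/4\}$, and let $\tau$ be the $4k$-th largest of the first $m$ weights. We can write $\tau=w^*(U)$, where $U$ is the $4k$-th smallest of $m$ independent uniforms. Chernoff's bounds give

$$
\mathbb P(U<k/m)\le(e^3/4^4)^k\le e^{-k},\qquad \mathbb P(U>8k/m)\le e^{-k}.
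$$

Outside these events, monotonicity of $w^*$ and $\bar\Delta_k\ge k/n^2$ imply

$$
k(\tau+1)^2\le4n^2\bar\Delta_k,\qquad \mathbb E\bigl[(w+1)^2\mathbf 1\{w>\tau\}\bigr]\le128\,n\bar\Delta_k, \tag{11}
$$

where $\tau$ is held fixed in the expectation.

Condition on $\tau$. Group the next $2m$ observations into pairs $(\xi,\xi')$, and attach an independent fair coin to each pair. Define

$$
f_\theta=\begin{cases}\bigl(Y_\theta(\xi)-Y_\theta(\xi')\bigr)\mathbf 1\{w,w'\le\tau\}&\text{on heads},\\ \sqrt{2n}\,\gamma_\theta&\text{on tails}.\end{cases}
$$

Then $\mathbb E f_\theta^2\le n(\gamma_\theta^2+\mathrm{Var}(\theta))$. Discard the candidates with $n\gamma_\theta^2>2(\tau+1)^2$. This leaves $\min_\theta\mathbb E f_\theta^2$ unchanged, because a candidate with $\gamma_\theta=0$ has $\mathbb E f_\theta^2\le2(\tau+1)^2$. The remaining functions are bounded by $2(\tau+1)$.

A mixture of the remaining candidates has bias at most $\sum_\theta\rho_\theta\gamma_\theta$. Also $\mathrm{Var}[Y_\rho]$ is the expectation of $\frac12(Y_\rho(\xi)-Y_\rho(\xi'))^2$, which is at most $2(\max\{w,w'\}+1)^2$. Splitting according to whether $w,w'\le\tau$ gives

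$$
n\,\mathrm{MSE}(\rho)\le R(\rho)+4\,\mathbb E\bigl[(w+1)^2\mathbf 1\{w>\tau\}\bigr].
$$

Apply Fact 1 with $y=k$ and use (11). The total failure probability is at most $3e^{-k}\le\delta/2$. ∎

### B.5. Proof of Theorem 3

(a) The logging distribution of $(x,a)$ is atomless. By sorting on $w$ and splitting level sets where needed, we obtain a partition into cells $Q_1,\dots,Q_n$, where $Q_i$ has logging probability $1/n$ and target probability $p_i$.

For $\omega\in\{\pm1\}^k$, let $\eta_\omega=(1+\omega_i)/2$ on $Q_i$ for $i\le k$, and let $\eta_\omega=\frac12$ elsewhere. These are the $2^k$ predictors. In environment $\omega$, the reward is deterministic and equals $\eta_\omega(x,a)$. The value is then $V_\omega=\frac12+\frac12\sum_{i\le k}\omega_ip_i$.

Draw $\omega$ uniformly. Given the data, the signs of unvisited cells are still independent and uniform. Each cell is unvisited with probability $(1-1/n)^n\ge\frac14$. The expected posterior variance of $V_\omega$, and hence the average MSE of any estimator, is therefore at least $\Delta_k/16$.

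In environment $\omega$, DR with predictor $\eta_\omega$ has zero residuals. Its score is $\frac12+\frac12\sum_{i\le k}\omega_i\pi(Q_i\mid x)$. Averaged over $\omega$, its MSE is at most

$$
\frac1{4n}\sum_{i\le k}\mathbb E\bigl[\pi(Q_i\mid x)^2\bigr]\le\frac1{4n}\sum_{i\le k}p_i . \tag{12}
$$

Subtract (12) from $\Delta_k/16$ and use $p_i/(4n)\le p_i^2/32+1/(2n^2)$. The claimed bound holds on average over $\omega$, so it holds for some $\omega$.

(b) First append an independent uniform coordinate to the context, so that $D$ is atomless. In the new problem, a context consists of eight independent copies $(x^1,\dots,x^8)$, and an action is a pair $(l,a)$. The logging and target policies choose it with probabilities $\mu(a\mid x^l)/8$ and $\pi(a\mid x^l)/8$. The weight is $w(x^l,a)$, so its distribution is unchanged.

Use the rewards and predictors $\eta_\omega(x^l,a)$. The values $V_\omega$ and the lower bound $\Delta_k/16$ are as before. The DR score of the correct predictor is now an average of eight independent copies of the old one. So (12) improves to $\sum_{i\le k}p_i/(32n)$, which is at most $\Delta_k/32$ by (2). ∎

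### B.6. Proof of Theorem 4

We use Le Cam's two-point method. For $\epsilon\le\frac18$, the Kullback–Leibler divergence between the Bernoulli distributions with means $\frac12\pm\epsilon$ is at most $4\epsilon^2/(\frac14-\epsilon^2)\le18\epsilon^2$. If two sample distributions have divergence at most $\frac12$, then by Pinsker's inequality every test errs with probability at least $\frac14$ under one of them.

Take the cells of Section B.5 and put $\epsilon_i=p_i/(8\sqrt{\Delta_n})\le\frac18$. In environment $\pm$, rewards on $Q_i$ are Bernoulli with mean $\frac12\pm\epsilon_i$. The two values are $V_\pm=\frac12\pm\sqrt{\Delta_n}/8$. The divergence between the samples is at most $18\sum_i\epsilon_i^2=18/64$. So in one of the environments, any given estimator has MSE at least $\frac14\cdot\Delta_n/64$.

Let the predictors be the constants $V_+$ and $V_-$. In each environment, one of them has zero MSE when paired with $\hat w=0$. This proves the lower bound.

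For the upper bound, apply Theorem 1 with $j=k=1$ and $\hat w=\min\{w,w^*(1/n)\}$. Then $B(\theta)\le p_1$ and

$$
\frac{\mathbb E[\hat w^2]}n\le\frac1{n^2}\Bigl(q_1^2+\sum_{i=2}^nq_{i-1}^2\Bigr)\le2\Delta_n .
$$

By (2), $\mathrm{Var}(\theta)\le(2\mathbb E[\hat w^2]+2)/n\le6\Delta_n$. The total is at most $(1+6+224)\Delta_n$. ∎

### B.7. Proof of Proposition 4

Take one context, two actions, uniform logging, and a target policy that plays the first action. The first action has Bernoulli rewards with mean $\eta=\frac12\pm\epsilon$, where $\epsilon=1/(8\sqrt n)$. The second has reward zero.

Unshrunk DR with a constant predictor $\hat\eta$ has MSE $[2\eta(1-\eta)+(\eta-\hat\eta)^2]/n$. For $\hat\eta=0$ and $\hat\eta=1$, these values differ by $2\epsilon/n=\frac14n^{-3/2}$, and the better predictor depends on the sign. The divergence between the samples is at most $18n\epsilon^2<\frac12$. By the testing bound in Section B.6, every selection rule picks the worse candidate with probability at least $\frac14$ in one of the two environments. ∎
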